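# Dimension-Free Privacy Reports for Constrained Objective Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to tell every individual how much privacy she lost in one run of objective perturbation, without exposing anyone else. The privacy report of Redberg and Wang (2021) covers unconstrained generalized linear models, is accurate up to a factor of 12 and an additive term, and needs regularization that grows as $\sqrt d$. We give a report for all twice continuously differentiable convex losses, with arbitrary convex constraints and nonsmooth convex penalties. It loses no multiplicative factor, has no explicit dependence on the dimension, and works at any positive level of regularization. A lower bound shows that its trade-off between accuracy and added privacy cost is optimal in the worst case, with an asymptotically sharp constant. The main step is to prove that the output density of objective perturbation is log-concave in the objective.

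## 1 Introduction

A differential privacy (DP) guarantee (Dwork et al., 2006) is a single bound that must cover every dataset and every person. It says little about what a given released model reveals about a given individual. The *ex-post* per-instance privacy loss measures this directly: it is the absolute log-likelihood ratio of the observed output with and without her record.

This loss depends on other people's records, so it cannot be handed out as it is. For objective perturbation, Redberg and Wang (2021) proposed to publish a *privacy report*, a privatized function that anyone can evaluate on her own record to obtain an upper bound on her loss.

Their main theorem has three limitations. The report inverts a noisy Hessian, which costs a factor $\sqrt d$ in either regularization or privacy. Its accuracy is established only for generalized linear models (GLMs), and only up to a factor of 12. Finally, the optimization must be unconstrained, and they leave the constrained case open. With constraints the output generally has no Lebesgue density, and it no longer determines the noise vector.

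We remove all three limitations.

- We give an exact formula for the *ex-post* loss under any convex constraint or penalty. The loss is an increment of a public *concave* function of the gradient and Hessian (Theorem 4).
- We obtain a report by adding Gaussian noise to the gradient of that function (Theorem 7). An individual with sensitivity $\bar s$ who pays an additional Gaussian privacy cost $\mu$ learns her loss, with probability $1-\rho$, to within $2\Phi^{-1}(1-\rho/2)\,\bar s^2/\mu+\bar s^2$.
- We give a second report that adapts to the curvature of the dataset (Theorem 8). For unconstrained GLMs, the same idea replaces the factor 12 by $1+\eta$, with no $\sqrt d$ (Corollary 9).
- We prove lower bounds for arbitrary reports (Theorem 10). They match the first report in its leading constant, and the second up to logarithmic factors on every unconstrained instance.

### 1.1 Related Work

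Per-instance DP (pDP) is due to Wang (2019), and *ex-post* privacy to Ligett et al. (2017). The reporting problem, the formula for the unconstrained loss, and the symmetric Gaussian matrix noise that we use come from Redberg and Wang (2021). To our knowledge their Theorem 10 is still the best guarantee for this problem. Individual privacy accounting (Feldman and Zrnic, 2021; Yu et al., 2022) tracks personalized bounds for iterative algorithms, rather than the realized likelihood ratio.

Objective perturbation was developed by Chaudhuri et al. (2011) and Kifer et al. (2012). Later work sharpens its worst-case privacy for GLMs (Redberg et al., 2023) and treats finite gradient descent iterates (Watkins and Arora, 2026). Our reports compose with any guarantee for the exact minimizer.

Several of our tools are borrowed. The change of variables from the noise to a solution and a subgradient is used in selective inference (Tian Harris et al., 2016), and we implement it through the parametrization of Minty (1962). Our concavity lemma applies the convexity of entropy along generalized geodesics (McCann, 1997; Ambrosio et al., 2008), and is related to inequalities for mixed Monge–Ampère measures (Dinew, 2009). The adaptive report combines the privacy of Gaussian samples with a data-dependent covariance (Blocki et al., 2012; Sheffet, 2015) with randomized trace estimation (Hutchinson, 1989). The lower bound is a two-point group privacy argument, as in work on instance optimality (Asi and Duchi, 2020).

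## 2 Preliminaries

### 2.1 Symbols and Notation

Datasets are finite multisets. We write $D_{+z}$ for $D$ with a copy of $z$ added and, if $z\in D$, we write $D_{-z}$ for $D$ with a copy removed. The standard normal CDF is $\Phi$, and $q_\rho=\Phi^{-1}(1-\rho)$. Failure probabilities $\rho,\delta$ lie in $(0,1/2)$, and $C$ denotes a universal constant.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product, and let $\mathbb S_{++}$ be the positive definite ones. For $A\in\mathbb S$ and $Q\in\mathbb S_{++}$,

$$0\preceq P\preceq cQ\quad\Longrightarrow\quad \|P^{1/2}AP^{1/2}\|_F\le c\,\|Q^{1/2}AQ^{1/2}\|_F, \tag{1}$$

because $\|P^{1/2}Q^{-1/2}\|_{\rm op}^2\le c$.

### 2.2 Differential Privacy

**Definition 1** (Per-instance privacy). Let $P,Q$ be the output laws of an algorithm on $D$ and $D_{\pm z}$. The algorithm is *$(\epsilon,\delta)$-pDP* for this pair if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. It is *$\mu$-Gaussian pDP* if $\Phi^{-1}(P(E))\le\Phi^{-1}(Q(E))+\mu$ for all $E$. In both cases we also require the inequality with $P$ and $Q$ exchanged.

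Imposing these conditions on all pairs gives DP and Gaussian DP. Two Gaussians with identity covariance and means at distance at most $\mu$ satisfy the second condition. That condition implies the first with $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$ (Dong et al., 2022).

**Definition 2** (*Ex-post* pDP loss). If a mechanism has mutually absolutely continuous output laws $P_D$, its loss at the output $\theta$ is

$$\epsilon_1(\theta,D,D_{\pm z})=\left|\log\frac{dP_D}{dP_{D_{\pm z}}}(\theta)\right|.$$

**Problem statement.** A *report* is a randomized algorithm that takes $(\theta,D)$ and publishes a function $\bar\epsilon(\cdot)$ of a record. It is *$(\Delta,\rho)$-accurate* at $(\theta,D,D_{\pm z})$ if, with probability at least $1-\rho$,

$$\epsilon_1\le\bar\epsilon(z)\le\epsilon_1+\Delta .$$

Its *overhead* is its own privacy guarantee when $\theta$ is held fixed. This is the cost that composes with the release of $\theta$. We want both $\Delta$ and the overhead to be small.

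### 2.3 Problem Setting

Let $\lambda>0$, let the losses $\ell(\cdot;z)$ and the regularizer $r$ be convex $C^2$ functions on $\mathbb R^d$, and put

$$J(\theta;D)=\sum_{z\in D}\ell(\theta;z)+r(\theta)+\frac\lambda2\|\theta\|^2 .$$

Let $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be any public proper lower semicontinuous convex function. It may be the indicator of a closed convex set, a nonsmooth penalty, or the sum of the two.

### 2.4 Objective Perturbation

The mechanism releases

$$\hat\theta^P=\arg\min_\theta\; J(\theta;D)+h(\theta)+b^T\theta,\qquad b\sim\mathcal N(0,\sigma^2I_d),$$

and we write $P_D$ for its law. At an output $\theta$, set

$$G=\nabla J(\theta;D),\quad H=\nabla^2J(\theta;D),\quad v_z=(g_z,A_z)=\big(\nabla\ell(\theta;z),\nabla^2\ell(\theta;z)\big).$$

For $v=(g,A)\in\mathbb R^d\times\mathbb S$, define

$$\|v\|_H^2=\frac{\|g\|^2}{\sigma^2}+\|H^{-1/2}AH^{-1/2}\|_F^2 .$$

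Our bounds use two sensitivities,

$$s=\|v_z\|_H,\qquad \bar s=\bar s(z)=\sqrt{\frac{\|g_z\|^2}{\sigma^2}+\frac{\|A_z\|_F^2}{\lambda^2}} .$$

We have $s\le\bar s$ by (1), and individual $z$ can compute $\bar s$ herself. For scale, with a linear loss and $h=0$ the signed privacy loss has law $\mathcal N(s^2/2,s^2)$. A useful report should therefore have error well below $s$.

The result that we improve is the following, quoted with gradient noise of scale $\sigma$.

**Theorem 3** (Redberg and Wang, 2021, Theorem 10). *Let $h=0$ and $\ell(\theta;z)=f(x^T\theta;y)$, with $f''\|x\|^2\le\beta<\lambda/2$. Their report adds Gaussian noise of scale $\sigma$ to $G$ and of scale $\sigma_3$ to $H$, and requires $\lambda\gtrsim\sigma_3\sqrt d$ up to a logarithmic factor in $1/\rho$. For fixed $D$ and $z$, with probability $1-3\rho$,*

$$\epsilon_1\le\bar\epsilon(z)\le12\,\epsilon_1+\frac{\|g_z\|}{\sigma}\sqrt{2\log(2/\rho)} .$$

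The condition on $\lambda$ makes the Gaussian DP parameter of their Hessian release at least of order $\sqrt d\,\beta/\lambda$.

## 3 Dimension-Free Publishable pDP

### 3.1 pDP Analysis of Constrained Objective Perturbation

We begin with the output density.

**Theorem 4** (*Ex-post* pDP loss under constraints). *There are a probability measure $\pi$ on $\mathbb R^d$ and, for $\pi$-almost every $\theta$, a smooth function $\psi_\theta:\mathbb R^d\times\mathbb S_{++}\to\mathbb R$, all depending only on $h$ and $\sigma$, with the following properties.*

1. *For every $D$, the law $P_D$ has density $\exp\psi_\theta(G,H)$ with respect to $\pi$. Hence*
$$\epsilon_1(\theta,D,D_{\pm z})=\big|\psi_\theta\big((G,H)\pm v_z\big)-\psi_\theta(G,H)\big|.$$
2. *At every point $(G,H)$ of the domain and for every $v$,*
$$0\le-\nabla^2\psi_\theta(G,H)[v,v]\le\|v\|_H^2 .$$
3. *Write $\nabla\psi_\theta(G,H)=(\bar b/\sigma^2,\bar M)$. Then $0\preceq\bar M\preceq H^{-1}$.*

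*Proof sketch.* The solution together with its subgradient has an explicit density, and $\psi_\theta$ comes from integrating out the subgradient. The second derivative of $\psi_\theta$ is a term in $[-\|v\|_H^2,0]$ plus a conditional variance. The difficulty is to control this variance for an arbitrary $h$. We use optimal transport to show that averaging two objectives gives an output density at least as large as the geometric mean of their output densities. This forces the second derivative to be nonpositive. Appendix B.1 has the full proof. ∎

The exceptional set of outputs is public and has probability zero under every dataset. From now on $\theta$ lies outside it; on that set a report can return a constant.

The proof identifies $\bar b$ and $\bar M$ as the conditional expectations of $b$ and of $-\partial\hat\theta^P/\partial b$, given $\hat\theta^P=\theta$. Formula (4) in the appendix makes them explicit in common cases.

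**Example 5.**

- *No constraint.* If $h=0$, then $\psi_\theta(G,H)=\log\det H-\|G\|^2/(2\sigma^2)$ up to a function of $\theta$. This recovers the loss computed by Redberg and Wang. Here $\bar b=-G=b$ and $\bar M=H^{-1}$.
- *Lasso penalty.* If $h=\alpha\|\cdot\|_1$ and $\theta$ has support $S$, then $\bar M$ is $(H_{SS})^{-1}$ padded with zeros. For $i\in S$ we have $\bar b_i=-G_i-\alpha\operatorname{sign}\theta_i$. For $i\notin S$, $\bar b_i$ is the mean of $\mathcal N(0,\sigma^2)$ truncated to $[-G_i-\alpha,-G_i+\alpha]$.
- *Centered Euclidean ball.* Interior outputs behave as in the first case. For $\theta$ on the boundary, let the columns of $V$ be an orthonormal basis of $\theta^\perp$. Then $\bar b$ and $\bar M$ are the averages of $-G-t\theta$ and $V(V^THV+tI)^{-1}V^T$ over $t\ge0$, with weight proportional to $e^{-\|G+t\theta\|^2/(2\sigma^2)}\det(V^THV+tI)$.

### 3.2 Releasing the pDP losses

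Theorem 4 suggests publishing $(\bar b,\bar M)$ in place of $(G,H)$. Each individual's signed loss is nearly linear in this pair, and the pair has low sensitivity. Define

$$\Lambda(z)=\frac{\bar b^Tg_z}{\sigma^2}+\operatorname{tr}(\bar MA_z).$$

For $\tau\in[0,1]$, let $(G_\tau,H_\tau)=(G,H)\pm\tau v_z$ be the segment from $D$ to $D_{\pm z}$. Let $\bar b_\tau,\bar M_\tau$ be the corresponding values, and put $s_\tau=\|v_z\|_{H_\tau}$. Both endpoints come from datasets, so $H_\tau\succeq\lambda I$ and $s_\tau\le\bar s$.

**Lemma 6.** *With dots denoting derivatives in $\tau$,*

$$\text{(a)}\ \ \big|\epsilon_1-|\Lambda(z)|\big|\le\tfrac12\max_\tau s_\tau^2,\qquad\quad
\text{(b)}\ \ \frac{\|\dot{\bar b}_\tau\|^2}{\sigma^2}+\big\|H_\tau^{1/2}\dot{\bar M}_\tau H_\tau^{1/2}\big\|_F^2\le s_\tau^2 .$$

*Proof.* Part (a) is Taylor's theorem for $\tau\mapsto\psi_\theta(G_\tau,H_\tau)$, whose derivative at zero is $\pm\Lambda(z)$.

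For (b), the form $-\nabla^2\psi_\theta(G_\tau,H_\tau)$ is positive semidefinite. Cauchy–Schwarz and Theorem 4 therefore give $|\nabla^2\psi_\theta[v_z,v']|\le s_\tau\|v'\|_{H_\tau}$ for every $v'$. With $v'=(\sigma e,H_\tau^{1/2}EH_\tau^{1/2})$ this reads

$$\Big|e^T\dot{\bar b}_\tau/\sigma+\operatorname{tr}\big(E\,H_\tau^{1/2}\dot{\bar M}_\tau H_\tau^{1/2}\big)\Big|\le s_\tau\sqrt{\|e\|^2+\|E\|_F^2}.$$

Maximize over unit vectors $(e,E)\in\mathbb R^d\times\mathbb S$. ∎

### 3.3 The privacy report

> **Algorithm 1: Privacy report for constrained objective perturbation**
>
> **Input:** output $\theta$, dataset $D$, real precision parameter $k>0$, failure probability $\rho$.
>
> 1. Compute $\bar b$ and $\bar M$ at $(G,H)$.
> 2. Draw $\zeta\in\mathbb R^d$ and $Z\in\mathbb R^{d\times d}$ with independent standard normal entries.
> 3. Publish $\tilde b=\bar b+\dfrac{\sigma}{\sqrt k}\zeta$ and $\tilde M=\bar M+\dfrac{Z+Z^T}{2\lambda\sqrt k}$.
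>
> **Output:** the function
> $$\bar\epsilon(z)=\left|\frac{\tilde b^Tg_z}{\sigma^2}+\operatorname{tr}(\tilde MA_z)\right|+\frac{q_{\rho/2}\,\bar s(z)}{\sqrt k}+\frac{\bar s(z)^2}{2}.$$

**Theorem 7** (Main theorem). *In the setting of Section 2.3, for every $d$, every $h$, and all $\lambda,\sigma,k>0$, Algorithm 1 has the following properties.*

1. *It is $\mu(z)$-Gaussian pDP for every pair $(D,D_{\pm z})$, where $\mu(z)=\sqrt k\,\bar s(z)$.*
2. *If $\|g_z\|\le\xi$ and $\|A_z\|_F\le\beta$ for all $z$, it is Gaussian DP with parameter $\sqrt{k(\xi^2/\sigma^2+\beta^2/\lambda^2)}$.*
3. *For fixed $\theta$, $D$ and $z$, with probability at least $1-\rho$ over the noise of the report,*
$$\epsilon_1(\theta,D,D_{\pm z})\le\bar\epsilon(z)\le\epsilon_1(\theta,D,D_{\pm z})+\frac{2q_{\rho/2}\,\bar s}{\sqrt k}+\bar s^2 .$$

*Proof.* By Lemma 6(b), inequality (1) and $H_\tau\succeq\lambda I$, the curve $\tau\mapsto(\bar b_\tau/\sigma,\lambda\bar M_\tau)$ has speed at most $\bar s$ in the Euclidean space $\mathbb R^d\times\mathbb S$. Its endpoints are thus within distance $\bar s$. The algorithm adds to this statistic $k^{-1/2}$ times a standard Gaussian vector of that space, since $(Z+Z^T)/2$ is the orthogonal projection of $Z$ onto $\mathbb S$. This proves statements 1 and 2.

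The expression inside the absolute value in $\bar\epsilon(z)$ equals

$$\Lambda(z)+\frac1{\sqrt k}\left(\frac{\zeta^Tg_z}{\sigma}+\frac{\operatorname{tr}(ZA_z)}{\lambda}\right)\sim\mathcal N\big(\Lambda(z),\bar s^2/k\big).$$

By Lemma 6(a), with probability at least $1-\rho$ its absolute value is within $q_{\rho/2}\bar s/\sqrt k+\bar s^2/2$ of $\epsilon_1$. Statement 3 follows. ∎

**Why the dimension disappears.** Inverting a noisy Hessian requires control of the operator norm of the noise, which grows as $\sqrt d$. In Algorithm 1 each individual uses a single linear functional of the noise. Her overhead $\mu(z)$ depends only on $\theta$ and her own record, so it needs no further report.

**Many individuals.** Like Theorem 3, statement 3 concerns a fixed record. Replacing $\rho$ by $\rho/N$ makes it hold simultaneously for any $N$ records chosen before the report is drawn. The privacy statements hold for any number of queries.

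**Adapting to the dataset.** When the data add curvature, $s$ can be much smaller than $\bar s$. Algorithm 2 in Appendix A publishes Gaussian vectors whose covariances encode $H^{-1}$ and $\bar M$. Its guarantees are in terms of $s$.

**Theorem 8** (Adaptive report). *Let $h$ be arbitrary, suppose $A_z\preceq\frac\lambda2I$, and let $k\ge C\log(1/\rho)$ be an integer.*

1. *For every $\delta$, Algorithm 2 is $(\epsilon,\delta)$-pDP for $(D,D_{\pm z})$ with*
$$\epsilon=C\Big(ks^2+s\sqrt{k\log(1/\delta)}+s\log(1/\delta)\Big).$$
2. *For fixed $\theta$, $D$ and $z$, with probability at least $1-\rho$,*
$$\epsilon_1\le\bar\epsilon(z)\le\epsilon_1+C\Big(s\sqrt{\log(1/\rho)/k}+s^2\Big).$$

In the setting of Theorem 3 the second-order term can be removed, which allows a direct comparison. Here the individual supplies the sign $\pm$ along with her record.

**Corollary 9** (GLMs). *Let $h=0$ and $\ell(\theta;z)=f(x^T\theta;y)$, with $f''\|x\|^2\le\beta\le\lambda/2$. Put $a=f''\,x^TH^{-1}x\le\beta/\lambda$. For every $\eta\in(0,1]$ there is a report such that, for fixed $D$ and $z$, with probability at least $1-3\rho$ over $b$ and the report,*

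$$\epsilon_1\le\bar\epsilon(z)\le(1+\eta)\,\epsilon_1+\eta\,\frac{\|g_z\|}{\sigma}\sqrt{2\log(2/\rho)} .$$

*It consists of two releases. The first is $4\|g_z\|/(\eta\sigma)$-Gaussian pDP. The second satisfies statement 1 of Theorem 8 with $a$ in place of $s$ and $k=O(\eta^{-2}\log(2/\rho))$.*

Both results are proved in Appendix A.

## 4 Lower Bounds

An accurate report must distinguish datasets on which the loss differs, and privacy limits its ability to do so. Let $D_j$ be $D$ with $j$ copies of $z$ added. By accuracy on $D_j$ we mean accuracy for the pair $(D_j,D_{j+1})$.

**Theorem 10.** *Let $h=0$ and let $m\ge1$ be an integer.*

1. *Fix any loss, $D$, $z$ and $\theta$, and let $s$ be the sensitivity at $D$. Suppose that a report is $(\Delta,\rho)$-accurate on $D_0$, $D_m$ and $D_{2m}$. Suppose also that on all pairs $(D_j,D_{j+1})$ with $j<2m$ it is either*
   - *$\mu$-Gaussian pDP with $m\mu<2q_\rho$, or*
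   - *$(\epsilon,\delta)$-pDP with $m\epsilon\le1$, $\delta\le\epsilon/10$ and $\rho\le1/10$.*

   *Then*
   $$\Delta\ge\frac{ms^2}{\big(1+(2m+1)s\big)^2}.$$
2. *Let $\ell(\theta;z)=z^T\theta$ with $z\neq0$, and let $r=0$ and $D=\emptyset$. Suppose that a report is $\mu$-Gaussian pDP on the pairs above at every $\theta$. Require accuracy on $D_0$ and $D_m$ only with probability $1-\rho$ over $\hat\theta^P$ and the report jointly. If $\Phi(-ms)\,\Phi(-m\mu/2)>\rho$, then $\Delta\ge ms^2$.*

The proof is in Appendix B.2.

**Algorithm 1 has the optimal leading constant.** Take any loss, with $D=\emptyset$ and $r=0$, so that $s=\bar s$. Give a competing report the same overhead $\mu=\sqrt k\,\bar s$, and choose $m=\lceil2q_\rho/\mu\rceil-1$. Consider the regime $\mu/q_\rho\to0$ and $k/q_\rho^2\to\infty$; the second condition says that the error is small compared with $\bar s$. Then $(2m+1)s\le6q_\rho/\sqrt k\to0$. The best error $\Delta^*$ attainable on all datasets therefore satisfies

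$$(2-o(1))\,q_\rho\,\frac{\bar s^2}{\mu}\;\le\;\Delta^*\;\le\;(2+o(1))\,q_{\rho/2}\,\frac{\bar s^2}{\mu},$$

and $q_{\rho/2}/q_\rho\to1$ as $\rho\to0$. In particular, the Frobenius norm in $\bar s$ cannot be replaced by the operator norm. Statement 2 shows that averaging over the output does not remove the obstruction.

**Algorithm 2 is nearly optimal on each unconstrained instance.** Suppose that $k\ge\log(1/\delta)$ and that the overhead $\epsilon$ in Theorem 8 is at most 1. The error there is then $O\big(s^2\sqrt{\log(1/\rho)\log(1/\delta)}/\epsilon\big)$. The same bounds hold on every $D_j$, since adding records can only decrease $s$. Conversely, let $s\le\epsilon\le1$, $\delta\le\epsilon/10$ and $\rho\le1/10$. Statement 1 with $m=\lfloor1/\epsilon\rfloor$ shows that any report with this overhead has error at least $s^2/(32\epsilon)$ on one of $D_0,D_m,D_{2m}$.

## 5 Conclusion

The log-density of objective perturbation is concave in the objective and has bounded curvature, whatever the convex constraint. Publishing its noisy gradient gives every individual a dimension-free estimate of her realized privacy loss, at an overhead that is optimal in the worst case.

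Two questions remain open. Our reports assume exact evaluation of $(\bar b,\bar M)$. In Example 5 this takes only linear algebra and one-dimensional integrals, but we do not give an efficient algorithm for general $h$. Also, our lower bounds use $h=0$, so a particular constraint may allow a more accurate report.

# Appendix

## A A Privacy Report That Adapts to the Data

### A.1 General losses and constraints

> **Algorithm 2: Adaptive privacy report**
>
> **Input:** $\theta$, $D$, $\rho$, and an integer $k\ge256\lceil8t\rceil$, where $t=\log(8/\rho)$.
>
> 1. Publish independent draws $\tilde b\sim\mathcal N(\bar b,\frac{\sigma^2}{k}I)$, $\;w_1,\dots,w_k\sim\mathcal N(0,H^{-1})$ and $w_1',\dots,w_k'\sim\mathcal N(0,H^{-1}+\bar M)$.
> 2. Set $\tilde\Lambda(z)=\tilde b^Tg_z/\sigma^2+\frac1k\sum_{i}\big(w_i'^TA_zw_i'-w_i^TA_zw_i\big)$.
> 3. From the numbers $(w_{2i-1}^TA_zw_{2i})^2$, form $\lceil8t\rceil$ disjoint blocks of size 128. Let $\hat s(z)^2$ be $\|g_z\|^2/\sigma^2$ plus the median of the block averages.
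>
> **Output:** the function $\bar\epsilon(z)=|\tilde\Lambda(z)|+20\,\hat s(z)\sqrt{t/k}+4\,\hat s(z)^2$.

*Proof of Theorem 8.* Since $H_\tau\succeq\lambda I$ and $0\preceq A_z\preceq\frac\lambda2I$, we have $H_\tau\preceq2H_{\tau'}$ for all $\tau,\tau'\in[0,1]$. By (1), $s_\tau\le2s$.

*Privacy.* Let $\Sigma_\tau$ denote either $H_\tau^{-1}$ or $H_\tau^{-1}+\bar M_\tau$. The derivative of $H_\tau^{-1}$ is $\mp H_\tau^{-1}A_zH_\tau^{-1}$. Theorem 4 and Lemma 6(b) then give, in both cases,

$$H_\tau^{-1}\preceq\Sigma_\tau\preceq2H_\tau^{-1},\qquad\|H_\tau^{1/2}\dot\Sigma_\tau H_\tau^{1/2}\|_F\le2s_\tau\le4s .$$

In particular $\Sigma_1^{-1}\preceq2H_\tau$ and $\Sigma_1\preceq4\Sigma_0$. Applying (1) and integrating over $\tau$,

$$\|\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_1^{-1/2}\|_F\le8s .$$

Let $u=\log(3/\delta)$. By Lemma 14, under $D$ the log-likelihood ratio of each group of $k$ vectors is at most $64ks^2+8s\sqrt{ku}+8su$, except with probability $\delta/3$.

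By Lemma 6(b), $\|\bar b_1-\bar b_0\|\le2s\sigma$. So the log-likelihood ratio of $\tilde b$ is at most $2ks^2+2s\sqrt{2ku}$, except with probability $\delta/3$.

The total is at most $\epsilon=130ks^2+19s\sqrt{ku}+16su$ except with probability $\delta$. This implies $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$. The same estimates hold with the endpoints exchanged, which proves statement 1.

*Accuracy.* Put $B=H^{-1/2}A_zH^{-1/2}$, so that $\|B\|_F\le s$. The mean of $\tilde\Lambda(z)$ is $\Lambda(z)$. For $\Sigma=H^{-1}+\bar M$, inequality (1) gives $\|\Sigma^{1/2}A_z\Sigma^{1/2}\|_F\le2s$. Use the Gaussian tail bound for $\tilde b$, and Lemma 13 for the two sums, noting that $t\le k$. With probability at least $1-6e^{-t}$,

$$|\tilde\Lambda(z)-\Lambda(z)|\le(\sqrt2+8+4)\,s\sqrt{t/k}\le14\,s\sqrt{t/k}.$$

Each number in step 3 is distributed as $X=(\zeta^TB\zeta')^2$, for independent standard Gaussian vectors $\zeta,\zeta'$. We have

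$$\mathbb EX=\|B\|_F^2,\qquad \mathbb EX^2=3\,\mathbb E\|B\zeta\|^4\le9\|B\|_F^4 .$$

By Chebyshev's inequality, a block average lies outside $[\frac12\|B\|_F^2,\frac32\|B\|_F^2]$ with probability at most $1/4$. By Hoeffding's inequality, the median lies outside this interval with probability at most $e^{-\lceil8t\rceil/8}\le e^{-t}$. When it lies inside, $s^2/2\le\hat s^2\le3s^2/2$.

All these events hold together with probability at least $1-7e^{-t}\ge1-\rho$. On them, Lemma 6(a) gives

$$\big||\tilde\Lambda(z)|-\epsilon_1\big|\le14s\sqrt{t/k}+2s^2\le20\hat s\sqrt{t/k}+4\hat s^2 .$$

Hence $\epsilon_1\le\bar\epsilon(z)\le\epsilon_1+39s\sqrt{t/k}+8s^2$. ∎

### A.2 Unconstrained GLMs

*Proof of Corollary 9.* Put $\omega=\|g_z\|/\sigma$, $c=b^Tg_z/\sigma^2$, $q=\sqrt{2\log(2/\rho)}\ge1$ and $\eta'=\eta/36$. By Example 5 and the matrix determinant lemma,

$$\epsilon_1=R(a,c):=\big|\log(1\pm a)\pm c-\omega^2/2\big|,\qquad0\le a\le\tfrac12 .$$

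Publish $\tilde b\sim\mathcal N(-G,(\eta\sigma/4)^2I)$ and $w_1,\dots,w_k\sim\mathcal N(0,H^{-1})$, where $k=\lceil16\log(2/\rho)/\eta'^2\rceil$. The first release is a Gaussian mechanism with sensitivity $\|g_z\|$. For the second, the only nontrivial relative eigenvalue of the two covariances is $1\pm a$ or its reciprocal. Lemma 14 therefore applies in both directions with $\kappa=2a$. This proves the privacy claims.

The individual computes $\hat a=\frac{f''}{k}\sum_i(x^Tw_i)^2$ and $\hat c=\tilde b^Tg_z/\sigma^2$. She takes $\bar\epsilon(z)$ to be the maximum of $R$ over

$$\mathcal C=\big\{(a',c'):\ 0\le a'\le\tfrac12,\ \ |\hat a-a'|\le\eta'a',\ \ |\hat c-c'|\le\eta q\omega/4\big\},$$

or zero if this set is empty. Given $\theta$, we have $\hat a\sim a\chi_k^2/k$ and $\hat c\sim\mathcal N(c,\eta^2\omega^2/16)$. By Lemma 13 and the Gaussian tail bound, $(a,c)\in\mathcal C$ with probability at least $1-2\rho$.

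On that event, every $(a',c')\in\mathcal C$ satisfies $|a'-a|\le3\eta'a$ and $|c'-c|\le\eta q\omega/2$. The function $\log(1\pm\cdot)$ is 2-Lipschitz on $[0,\frac12]$, so

$$\epsilon_1\le\bar\epsilon(z)\le\epsilon_1+6\eta'a+\eta q\omega/2 .$$

Since $x$ is fixed, $|b^Tx|\le q\sigma\|x\|$ with probability at least $1-\rho$, and then $|c|\le q\omega$. If $\omega\le1$, this gives

$$a\le2|\log(1\pm a)|\le2(\epsilon_1+q\omega+\omega^2/2)\le2\epsilon_1+3q\omega .$$

If $\omega>1$, the same bound holds because $a\le\frac12$. Substituting it gives $\bar\epsilon(z)\le(1+\eta)\epsilon_1+\eta q\omega$. ∎

## B Omitted Proofs

### B.1 Proofs for the pDP analysis

Write $\gamma=\mathcal N(0,\sigma^2I)$. For a strongly convex $C^2$ function $F$, let

$$\Gamma_F(y)=\arg\min_\theta\;F(\theta)+h(\theta)-y^T\theta ,$$

and let $P_F$ be the image of $\gamma$ under $\Gamma_F$. Taking $y=-b$ shows that $P_D=P_{J(\cdot;D)}$. The map $\Gamma_F$ is the gradient of the convex conjugate $(F+h)^*$, and

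$$\Gamma_F(y)=\theta\iff y\in\nabla F(\theta)+\partial h(\theta). \tag{2}$$

The next lemma is the source of concavity. Its first step is the convexity of entropy along a generalized geodesic. We include the argument because our base measure may be singular.

**Lemma 11.** *Let $F_0,F_1$ be strongly convex and $C^2$, and let $F_{1/2}=(F_0+F_1)/2$. Suppose that the laws $P_i=P_{F_i}$, for $i\in\{0,\frac12,1\}$, have positive densities $p_i$ with respect to a probability measure $\pi$. Then $p_{1/2}\ge\sqrt{p_0p_1}$ holds $\pi$-almost everywhere.*

*Proof.* Suppose not. Then there is a bounded Borel set $S$ with $\pi(S)>0$, on which $p_{1/2}<\sqrt{p_0p_1}$ and all three densities are bounded above and away from zero. Let $\nu=\pi(\cdot\mid S)$, so that

$$\mathrm{KL}(\nu\|P_i)=-\log\pi(S)-\int\log p_i\,d\nu .$$

It suffices to show that $\mathrm{KL}(\nu\|P_{1/2})\le\frac12\mathrm{KL}(\nu\|P_0)+\frac12\mathrm{KL}(\nu\|P_1)$, since this contradicts the choice of $S$.

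For $i=0,1$, let $\alpha_i$ have density $\frac{d\nu}{dP_i}\circ\Gamma_{F_i}$ with respect to $\gamma$. This density is bounded, so $\alpha_i$ is absolutely continuous and has finite second moment. The map $\Gamma_{F_i}$ sends $\alpha_i$ to $\nu$, and $\mathrm{KL}(\alpha_i\|\gamma)=\mathrm{KL}(\nu\|P_i)$.

*Step 1: a coupling.* We construct $(\vartheta,Y_0,Y_1)$ with $Y_i\sim\alpha_i$ and $\Gamma_{F_0}(Y_0)=\Gamma_{F_1}(Y_1)=\vartheta$, such that $Y=(Y_0+Y_1)/2$ satisfies

$$\mathrm{KL}(\mathrm{law}(Y)\|\gamma)\le\tfrac12\mathrm{KL}(\alpha_0\|\gamma)+\tfrac12\mathrm{KL}(\alpha_1\|\gamma). \tag{3}$$

Choose finitely supported measures $\nu_n$, all supported in one bounded set, that converge weakly to $\nu$. Fix $n$ and write $\nu_n=\sum_jm_j\delta_{\theta_j}$, with distinct $\theta_j$ and $m_j>0$. By Lemma 12(a), there are numbers $c_{ij}$ such that the optimal map from $\alpha_i$ to $\nu_n$ sends almost all of

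$$C_{ij}=\{y:\ y^T\theta_j-c_{ij}\ge y^T\theta_l-c_{il}\ \text{ for all }l\}$$

to $\theta_j$. Define $C_{1/2,j}$ by the same formula, with $c_{1/2,j}=(c_{0j}+c_{1j})/2$. Averaging the inequalities shows that $\frac12(C_{0j}+C_{1j})\subseteq C_{1/2,j}$. For each $i\in\{0,\frac12,1\}$, two different cells meet only within a hyperplane.

Let $\alpha_{ij}=\alpha_i(\cdot\mid C_{ij})$ for $i=0,1$. Draw $j$ with probability $m_j$, set $\vartheta^n=\theta_j$, and draw $(Y_0^n,Y_1^n)$ from the optimal coupling of $\alpha_{0j}$ and $\alpha_{1j}$. Let $\alpha_{1/2,j}$ be the law of their midpoint given $j$. It is supported in $C_{1/2,j}$, and Lemma 12(c) gives

$$\mathrm{KL}(\alpha_{1/2,j}\|\gamma)\le\tfrac12\mathrm{KL}(\alpha_{0j}\|\gamma)+\tfrac12\mathrm{KL}(\alpha_{1j}\|\gamma)<\infty .$$

Thus, for each $i\in\{0,\frac12,1\}$, the measures $\alpha_{ij}$ are absolutely continuous and mutually singular as $j$ varies. Consequently,

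$$\mathrm{KL}\Big(\sum_jm_j\alpha_{ij}\,\Big\|\,\gamma\Big)=\sum_jm_j\big(\mathrm{KL}(\alpha_{ij}\|\gamma)+\log m_j\big).$$

The last two displays prove (3) for $(Y_0^n+Y_1^n)/2$.

The triples $(\vartheta^n,Y_0^n,Y_1^n)$ are tight. Let $(\vartheta,Y_0,Y_1)$ be a subsequential limit in law. Relative entropy is weakly lower semicontinuous, so (3) holds in the limit. Each pair $(Y_i^n,\vartheta^n)$ is an optimal coupling of $\alpha_i$ and $\nu_n$. By Lemma 12(b), $(Y_i,\vartheta)$ is an optimal coupling of $\alpha_i$ and $\nu$. Since $\Gamma_{F_i}$ is the gradient of a convex function and sends $\alpha_i$ to $\nu$, Lemma 12(a) gives $\vartheta=\Gamma_{F_i}(Y_i)$ almost surely.

*Step 2: data processing.* By (2), $Y_i-\nabla F_i(\vartheta)\in\partial h(\vartheta)$ for $i=0,1$. The set $\partial h(\vartheta)$ is convex, so it also contains $Y-\nabla F_{1/2}(\vartheta)$. Hence $\Gamma_{F_{1/2}}(Y)=\vartheta\sim\nu$. Data processing and (3) now give

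$$\mathrm{KL}(\nu\|P_{1/2})\le\mathrm{KL}(\mathrm{law}(Y)\|\gamma)\le\tfrac12\mathrm{KL}(\nu\|P_0)+\tfrac12\mathrm{KL}(\nu\|P_1).\qquad∎$$

*Proof of Theorem 4.*

*Step 1: change of variables.* Let $\Pi$ be the proximal map of $h$, so that $\Pi(u)=\theta$ exactly when $u-\theta\in\partial h(\theta)$. It is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $K=K(u)$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq K\preceq I$. Set $K=I$ at the remaining points.

For a strongly convex $C^2$ function $F$, define

$$T(u)=\nabla F(\Pi(u))+u-\Pi(u).$$

By (2), the equation $T(u)=y$ has exactly one solution. It is $u=\theta+y-\nabla F(\theta)$ with $\theta=\Gamma_F(y)$, and it satisfies $\Pi(u)=\theta$. So $T$ is a locally Lipschitz bijection and $\Gamma_F=\Pi\circ T^{-1}$.

Almost everywhere, the Jacobian of $T$ is $I+(H-I)K$, where $H=\nabla^2F(\Pi(u))$. By Sylvester's identity, its determinant equals that of

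$$N_u(H)=I-K+K^{1/2}HK^{1/2}\succ0 .$$

Let $Y\sim\gamma$. By the area formula, $T^{-1}(Y)$ has density $\varphi_\theta(u;\nabla F(\theta),\nabla^2F(\theta))$ with respect to $\gamma$, where $\theta=\Pi(u)$ and

$$\varphi_\theta(u;G,H)=\exp\left(\frac{\|u\|^2-\|G+u-\theta\|^2}{2\sigma^2}\right)\det N_u(H).$$

*Step 2: integrating out the subgradient.* For $U\sim\gamma$, let $\pi$ be the law of $\Pi(U)$, and let $\gamma_\theta$ be a regular conditional law of $U$ given $\Pi(U)=\theta$. Define

$$\psi_\theta(G,H)=\log\int\varphi_\theta(u;G,H)\,\gamma_\theta(du).$$

Since $\mathbb Ee^{\|U\|^2/(4\sigma^2)}<\infty$, for $\pi$-almost every $\theta$ the measure $\gamma_\theta$ has exponential moments of all orders. The exponent in $\varphi_\theta$ is affine in $u$, and $\det N_u(H)$ is a polynomial in $H$ whose coefficients are bounded uniformly in $u$. For such $\theta$, the function $\psi_\theta$ is therefore finite and smooth, and we may differentiate under the integral. Conditioning the density from Step 1 on $\Pi(U)$ gives

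$$\frac{dP_F}{d\pi}(\theta)=\exp\psi_\theta\big(\nabla F(\theta),\nabla^2F(\theta)\big).$$

This proves statement 1.

*Step 3: derivatives.* Put $b_u=-(G+u-\theta)$ and $M_u=K^{1/2}N_u(H)^{-1}K^{1/2}$. With $W=H^{1/2}K^{1/2}$ we have $W^TW\preceq N_u(H)$, and hence $WN_u(H)^{-1}W^T\preceq I$. This says that $0\preceq M_u\preceq H^{-1}$.

In a direction $v=(g,A)$,

$$\partial_v\log\varphi_\theta=\frac{b_u^Tg}{\sigma^2}+\operatorname{tr}(M_uA),\qquad
\partial_v^2\log\varphi_\theta=-\frac{\|g\|^2}{\sigma^2}-\|M_u^{1/2}AM_u^{1/2}\|_F^2\ge-\|v\|_H^2,$$

where the inequality is (1). Let $\mathbb E_*$ and $\mathrm{Var}_*$ refer to the probability measure proportional to $\varphi_\theta(u;G,H)\,\gamma_\theta(du)$. Then

$$\bar b=\mathbb E_*b_u,\qquad\bar M=\mathbb E_*M_u, \tag{4}$$

which proves statement 3. Also,

$$\partial_v^2\psi_\theta=\mathbb E_*\big[\partial_v^2\log\varphi_\theta\big]+\mathrm{Var}_*\big(\partial_v\log\varphi_\theta\big)\ge-\|v\|_H^2 .$$

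This is the upper bound in statement 2.

*Step 4: concavity.* Consider the quadratics $F(x)=c^Tx+\frac12x^TQx$, where $c$ and $Q\in\mathbb S_{++}$ have rational entries. By Step 2, the log-density of $P_F$ at $\theta$ is $\psi_\theta(c+Q\theta,Q)$. Apply Lemma 11 to each of the countably many pairs of such quadratics. Outside a single $\pi$-null set of $\theta$, the function

$$(c,Q)\mapsto\psi_\theta(c+Q\theta,Q)$$

is then midpoint concave on rational arguments. It is continuous, so it is concave. For fixed $\theta$, the map $(c,Q)\mapsto(c+Q\theta,Q)$ is linear and is a bijection of $\mathbb R^d\times\mathbb S_{++}$. Hence $\psi_\theta$ is concave, which completes statement 2. The null sets removed in Steps 2 and 4 depend only on $h$ and $\sigma$. ∎

### B.2 Proofs for the lower bounds

*Proof of Theorem 10.* We start with a testing bound. Fix $\theta$, and suppose that the losses on $D_j$ and $D_{j+m}$ differ by more than $\Delta$. The sets $E,E'$ of accurate values of $\bar\epsilon(z)$ for these two datasets are then disjoint. Let $P,P'$ be the two laws of $\bar\epsilon(z)$.

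In the Gaussian case, write $P(E)=\Phi(x)$. Applying Definition 1 $m$ times gives $P'(E)\ge\Phi(x-m\mu)$. The two failure probabilities therefore sum to at least

$$\Phi(-x)+\Phi(x-m\mu)\ge2\Phi(-m\mu/2). \tag{5}$$

If $m\mu<2q_\rho$, this exceeds $2\rho$, contradicting accuracy. In the $(\epsilon,\delta)$ case, accuracy and group privacy would give

$$0.9\le P(E)\le e^{m\epsilon}\big(P'(E)+m\delta\big)\le0.2\,e,$$

which is false.

*Statement 1.* Let $\chi(t)=\psi_\theta((G,H)+tv_z)$ for $t\ge0$. The loss on $D_j$ is $|L_j|$, where $L_j=\chi(j)-\chi(j+1)$. Let $a_i\in[0,s]$ be the eigenvalues of $H^{-1/2}A_zH^{-1/2}$. By Example 5,

$$-\chi''(t)=\frac{\|g_z\|^2}{\sigma^2}+\sum_i\frac{a_i^2}{(1+ta_i)^2}\ge\frac{s^2}{(1+ts)^2}.$$

Hence, for $j\in\{0,m\}$,

$$L_{j+m}-L_j=\int_j^{j+m}\!\!\int_0^1-\chi''(t+t')\,dt'\,dt\ge\frac{ms^2}{(1+(2m+1)s)^2}=:\Delta_0 .$$

If $L_m\le0$, then $|L_0|-|L_m|\ge\Delta_0$. If $L_m\ge0$, then $|L_{2m}|-|L_m|\ge\Delta_0$. In either case the testing bound forces $\Delta\ge\Delta_0$.

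*Statement 2.* Here $s=\|z\|/\sigma$. Put $X=\lambda\theta^Tz/(\sigma\|z\|)$. Under $P_{D_j}$ we have $X\sim\mathcal N(-js,1)$, and Example 5 gives $L_j=sX+(j+\frac12)s^2$.

On $\{X\ge0\}$ every $L_j$ is positive. On that set, then, $|L_m|-|L_0|=ms^2$, and the density of $P_{D_m}$ is at most that of $P_{D_0}$. If $\Delta<ms^2$, inequality (5) holds at each such $\theta$. Integrate it over $\{X\ge0\}$ against $P_{D_m}$. The left side is at most the sum of the two unconditional failure probabilities, so

$$2\rho\ge2\,\Phi(-m\mu/2)\,\Phi(-ms).$$

This contradicts the hypothesis. ∎

## C Technical Lemmas

**Lemma 12** (Optimal transport). *All measures below are probability measures on $\mathbb R^d$ with finite second moments, and optimality refers to the squared Euclidean cost.*

*(a) (Brenier, 1991; Villani, 2009, Theorems 5.10 and 9.4.) If $\alpha$ is absolutely continuous, the optimal coupling of $\alpha$ and $\nu$ is unique. Any gradient of a convex function that sends $\alpha$ to $\nu$ induces it. If $\nu$ has finite support $\{\theta_j\}$, there are numbers $c_j$ such that this coupling sends almost every $y$ to the point $\theta_j$ that maximizes $y^T\theta_j-c_j$.*

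*(b) (Villani, 2009, Theorem 5.20.) A weak limit of optimal couplings with uniformly bounded costs is an optimal coupling of its marginals.*

*(c) (McCann, 1997.) Let $\gamma$ be a nondegenerate Gaussian. If $(Y_0,Y_1)$ is the optimal coupling of absolutely continuous measures $\alpha_0,\alpha_1$, then the law $\alpha_{1/2}$ of $(Y_0+Y_1)/2$ satisfies $\mathrm{KL}(\alpha_{1/2}\|\gamma)\le\frac12\mathrm{KL}(\alpha_0\|\gamma)+\frac12\mathrm{KL}(\alpha_1\|\gamma)$.*

**Lemma 13** (Gaussian quadratic forms; cf. Laurent and Massart, 2000). *For independent standard normals $\zeta_j$, real numbers $c_j$ and $t>0$,*

$$\Pr\Big[\sum_jc_j(\zeta_j^2-1)>2\|c\|_2\sqrt t+2\|c\|_\infty t\Big]\le e^{-t}.$$

*Proof.* For $|x|<1/2$ we have $\log\mathbb Ee^{x(\zeta^2-1)}=-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$. The log-moment generating function of the sum is thus at most $x^2\|c\|_2^2/(1-2x\|c\|_\infty)$ for $0<x<1/(2\|c\|_\infty)$. Apply Chernoff's bound with $x=\sqrt t/(\|c\|_2+2\|c\|_\infty\sqrt t)$. ∎

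**Lemma 14** (Gaussians with nearby covariances). *Let $\Sigma_0,\Sigma_1\in\mathbb S_{++}$ satisfy $\Sigma_1\preceq4\Sigma_0$ and $\|\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_1^{-1/2}\|_F\le\kappa$. Let $Q_i=\mathcal N(0,\Sigma_i)^{\otimes k}$. For every $u>0$, with $Q_0$-probability at least $1-e^{-u}$,*

$$\log\frac{dQ_0}{dQ_1}\le k\kappa^2+\kappa\sqrt{ku}+\kappa u .$$

*Proof.* Let $1+e_j$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_0$, so that $e_j\ge-3/4$ and $\|e\|_2\le\kappa$. Under $Q_0$, the log-likelihood ratio is distributed as

$$\frac12\sum_{i=1}^k\sum_je_j(\zeta_{ij}^2-1)+\frac k2\sum_j\big(e_j-\log(1+e_j)\big).$$

Bound the first sum by Lemma 13. For the second, use $e_j-\log(1+e_j)=\int_0^{e_j}\frac{x}{1+x}\,dx\le2e_j^2$. ∎
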